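# Learning Total Transductions with Unrestricted Nondeterminism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of algorithms for inferring transductions is usually measured against deterministic or canonical machines, which can be exponentially larger than nondeterministic ones. We show that for total functions this is unnecessary. A total function computed by a finite state transducer with $n$ states, however ambiguous, can be learned exactly from value and equivalence queries in deterministic time $n^{O(\log n)}$. It can also be PAC learned with value queries in polynomial time, under every distribution. Both results come from generic algorithms, which extend to transducers with registers and to tree inputs. The first rests on a theorem of linear algebra: a matrix covered by $n$ overlapping submatrices of rank $r$ has rank $(nr)^{O(\log n)}$. For fixed $r$ the order of the exponent is optimal. We also refute Clark's conjecture that every total rational function has a finite kernel.

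## 1 Introduction

We study the inference of a total function $f:\Sigma^*\to\Delta^*$ from its inputs and outputs, with no information about how the two are aligned. The learner may ask *value queries*, which return $f(w)$ for a string $w$ of its choice.

We use two standard criteria. In *exact learning* [1], the learner also asks equivalence queries: it proposes a hypothesis and receives an input on which the hypothesis is wrong, if there is one. In *PAC learning*, it receives pairs $(w,f(w))$, with $w$ drawn from an unknown distribution on strings of length at most $\ell$. Given $\ell,\epsilon,\delta$ and a bound on the size of the target, it must return, with probability at least $1-\delta$, a hypothesis with error at most $\epsilon$. In both cases a hypothesis is a program that can be evaluated in time polynomial in its size and the length of its input. It need not be a transducer.

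Subsequential functions can be learned efficiently from examples [2] or from queries [3]. Clark [4] derived from his general framework an algorithm that infers nondeterministic transducers for total functions, and conjectured that it learns all the rational ones. He also observed that polynomial time for each update is a weak guarantee, and pointed to query learning as a stronger one.

Boiret, Lemay and Niehren [5] later learned all rational functions with polynomial time and data, measured against a canonical deterministic transducer with look-ahead. Bojańczyk [6] learned regular functions, again measured against a canonical representation, when the teacher supplies alignments. Algorithms for some nondeterministic transducers appear in [7, 8]. As far as we know, no published algorithm is subexponential in the size of an arbitrary transducer for the target.

There is an apparent obstacle. A nondeterministic automaton is a transducer with constant output, and under standard cryptographic assumptions such automata cannot be learned in polynomial time, even with queries [9]. But these transducers compute *partial* functions. We show that Clark's assumption of totality removes the obstacle. If a total function is computed by any transducer with $n$ states, then:

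- it is exactly learnable in deterministic time $n^{O(\log n)}$;
- it is PAC learnable with value queries in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.

Here and below we suppress factors polynomial in the sizes of the alphabets, the longest output of a transition, and the length of the longest example or counterexample. We assume $n\ge2$, and $\log$ has base 2.

## 2 Covers

In [4], each primitive of a representation denotes a set determined by the target. The states of a nondeterministic machine need not have such a description, and we will not try to identify them. We use only one consequence of their existence. Consider the table whose rows are prefixes and whose columns are suffixes. Each state accounts for a rectangle of this table on which the function is simple, and totality means that these rectangles leave no gaps.

We now fix notation. The empty string is $\lambda$. Matrices are over a field and may be infinite, in which case their rank is the supremum of the ranks of their finite submatrices. A *cell* is a pair $(u,v)$ of a row and a column. A *rectangle* is a set of cells $X\times Y$. We write $M[X,Y]$ for the corresponding submatrix and $\operatorname{rk}(X,Y)$ for its rank.

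**Definition 1.** *A cover of $M$ is a list of rectangles $R_j\times C_j$, $1\le j\le n$, whose union contains every cell. Its weight is $\sum_j r_j$, where $r_j=\operatorname{rk}(R_j,C_j)$. It is an $(n,r)$-cover if every $r_j\le r$.*

A cover induces a cover of every submatrix, by intersection. If the rectangles are disjoint, the rank of $M$ is at most the weight. All of the difficulty comes from overlaps, which correspond to ambiguity in the machine.

**Definition 2.** *A pivot of size $e$ is a pair $\pi=(A,B)$ of $e$ rows and $e$ columns such that $M[A,B]$ is invertible. Its estimate at the cell $(u,v)$ is*
$$M[u,B]\,M[A,B]^{-1}M[A,v].$$
*The residual $M^\pi(u,v)$ is $M(u,v)$ minus this estimate. The empty pivot has estimate $0$.*

We use three standard facts and their transposes. They are Frobenius' inequality, submodularity, and the rank formula for Schur complements.

- **F1.** If $X'\subseteq X$ and $Y'\subseteq Y$, then $\operatorname{rk}(X',Y')+\operatorname{rk}(X,Y)\ge \operatorname{rk}(X',Y)+\operatorname{rk}(X,Y')$.
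- **F2.** $\operatorname{rk}(X,Y\cup Y')+\operatorname{rk}(X,Y\cap Y')\le\operatorname{rk}(X,Y)+\operatorname{rk}(X,Y')$.
- **F3.** For a pivot $\pi=(A,B)$ of size $e$, the matrix $M-M^\pi$ has rank $e$, and $M^\pi[X,Y]$ has rank $\operatorname{rk}(X\cup A,Y\cup B)-e$.

In particular, if $\pi$ is a largest pivot inside a rectangle, then $M^\pi$ vanishes on that rectangle.

## 3 Rank

If $M$ is *constant* on each of $n$ covering rectangles, the protocol of Aho, Ullman and Yannakakis [10] shows that its rank is $n^{O(\log n)}$. That protocol depends on the fact that rectangles with different values are disjoint. Here each rectangle may contain infinitely many values, and every pair of rectangles may meet.

We instead reduce the weight of the cover. We try to do this by restricting the rows or the columns, as in the rank argument of Nisan and Wigderson [11]. The main point is that when both attempts fail, we can reduce the weight by subtracting a matrix of small rank.

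**Lemma 1.** *Let $M$ be a finite matrix with a cover by $n$ rectangles of weight $\Phi>0$. Its cells can be partitioned into at most $5n^2$ rectangles, called blocks, with the following property. From each block we can subtract a matrix of rank at most $\Phi$ so that the induced cover of the result has weight at most $21\Phi/22$.*

*Proof.* Write $R_{jp}=R_j\cap R_p$ and $R_{jpq}=R_{jp}\cap R_q$, and likewise for columns. For a set of rows $Z$ and a set of columns $W$, define
$$\alpha_j(Z)=r_j-\operatorname{rk}(R_j\cap Z,C_j),\qquad \beta_j(W)=r_j-\operatorname{rk}(R_j,C_j\cap W),$$
and let $d_j(Z,W)=\alpha_j(Z)+\beta_j(W)$. These numbers are nonnegative, and F1 gives
$$\operatorname{rk}(R_j\cap Z,\,C_j\cap W)\ge r_j-d_j(Z,W). \tag{1}$$
Call $Z$ *thin* if $\sum_j\alpha_j(Z)\ge\Phi/22$, and *thick* otherwise. Use the same words for $W$, with $\beta_j$ in place of $\alpha_j$. If $Z$ and $W$ are both thick, then
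$$\sum_j d_j(Z,W)\le\Phi/11. \tag{2}$$

*Step 1: thin sets.* Let $X$ be the set of rows that belong to no thin set of the form $R_{jp}$, where $j=p$ is allowed. Define the set of columns $Y$ in the same way. The cells outside $X\times Y$ can be partitioned into at most $2n^2$ blocks, each of which has its rows or its columns inside a thin set. These blocks already have weight at most $21\Phi/22$.

We may now assume that $X\times Y$ is nonempty. Every $R_{jp}$ that meets $X$ is thick, as is every $C_{jp}$ that meets $Y$.

*Step 2: unequal ranks.* Call $j$ *live* if $R_j\times C_j$ meets $X\times Y$. In that case $R_j$ and $C_j$ are thick. Let $L$ be the number of live indices, and let $\rho=r_i$ be the least rank of a live rectangle. Then $L\rho\le\Phi$. Call a live index $j$ *heavy* if $r_j>5\rho/4$, and *light* otherwise.

By (1), $\rho\ge\operatorname{rk}(R_{ji},C_{ji})\ge r_j-d_j(R_i,C_i)$. For heavy $j$ it follows that
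$$r_j\le5(r_j-\rho)\le5\,d_j(R_i,C_i).$$
By (2), the heavy rectangles have total rank at most $5\Phi/11$.

Form one block from $Y$ and the rows of $X$ that lie in no light $R_p$. Form another from the remaining rows of $X$ and the columns of $Y$ that lie in no light $C_s$. Only heavy rectangles meet these two blocks, so their weights are small enough.

Assign each remaining row to one light $R_p$ containing it, and each remaining column to one light $C_s$ containing it. This gives at most $n^2$ blocks $X_p\times Y_s$, with $X_p\subseteq X\cap R_p$ and $Y_s\subseteq Y\cap C_s$. There are at most $3n^2+2\le5n^2$ blocks in all.

*Step 3: subtraction.* Fix a block $X_p\times Y_s$, and let $J$ be the set of indices whose rectangles meet it. Each $j\in J$ is live, and for each $j\in J$ both $R_{jp}$ and $C_{js}$ are thick.

For each live $q$, take a largest pivot $\pi_q$ inside $R_{sq}\times C_{pq}$. By (1), its size $e_q$ satisfies
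$$r_q-d_q(R_s,C_p)\le e_q\le\Phi. \tag{3}$$
For $j\in J$, let $r'_{jq}$ be the rank of $M^{\pi_q}$ on the intersection of rectangle $j$ with the block. By F3,
$$r'_{jq}\le\operatorname{rk}(R_{jp}\cup R_{sq},\ C_{js}\cup C_{pq})-e_q. \tag{4}$$
We bound the rank on the right by shrinking the submatrix until it lies inside rectangle $q$.

First replace $R_{jp}$ by $R_{jpq}$. All the columns lie in $C_j\cup C_p$, so the rank falls by at most
$$\operatorname{rk}(R_{jp},C_j\cup C_p)-\operatorname{rk}(R_{jpq},C_j\cup C_p).$$
Indeed, that many rows together with $R_{jpq}$ span all the rows of $R_{jp}$ on these columns. By F2 and (1), the first term is at most
$$r_j+r_p-\operatorname{rk}(R_{jp},C_{jp})\le r_p+d_j(R_p,C_p).$$
The second term is at least $\operatorname{rk}(R_{jpq},C_{jq})\ge r_q-d_q(R_{jp},C_j)$. The rank therefore falls by at most
$$r_p-r_q+d_j(R_p,C_p)+d_q(R_{jp},C_j).$$

Next replace $C_{js}$ by $C_{jsq}$. All the rows lie in $R_j\cup R_s$, so by the transposed argument the rank falls by at most
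$$r_s-r_q+d_j(R_s,C_s)+d_q(R_j,C_{js}).$$
What remains lies in $R_q\times C_q$ and has rank at most $r_q$. Combining these bounds with (3) and (4) gives
$$\begin{aligned}r'_{jq}\le{}&(r_p-r_q)+(r_s-r_q)+d_j(R_p,C_p)+d_j(R_s,C_s)\\&+d_q(R_s,C_p)+d_q(R_{jp},C_j)+d_q(R_j,C_{js}).\end{aligned}$$

Sum this over $j\in J$ and average over the $L$ live indices $q$, recalling that $|J|\le L$. Since $p$ and $s$ are light, the two differences contribute at most $L\rho/2\le\Phi/2$. Every set in the other five terms is thick. By (2), each $d_j$ term contributes at most $\Phi/11$. For fixed $j$, each $d_q$ term has average at most $\Phi/(11L)$, so it too contributes at most $\Phi/11$. Hence some live $q$ satisfies
$$\sum_{j\in J}r'_{jq}\le\frac\Phi2+\frac{5\Phi}{11}=\frac{21\Phi}{22}.$$
On this block we subtract $M-M^{\pi_q}$, which has rank at most $\Phi$. ∎

**Theorem 1.** *Over any field, a matrix with a cover by $n$ rectangles of weight $\Phi\ge1$ has rank at most $\Phi\,(10n^2)^{1+15\log\Phi}$. In particular, a matrix with an $(n,r)$-cover has rank $(nr)^{O(\log n)}$.*

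*Proof.* It is enough to consider finite matrices. We show by induction on $t$ that if the weight $\Phi$ is less than $(22/21)^t$, then the rank is at most $\Phi(10n^2)^t$. A matrix of weight zero is zero, and this includes the case $t=0$. Otherwise Lemma 1 bounds the rank by
$$5n^2\bigl(\Phi+\Phi(10n^2)^{t-1}\bigr)\le\Phi(10n^2)^t.$$
Since $(22/21)^{15}>2$, we may take $t=1+\lfloor15\log\Phi\rfloor$. ∎

## 4 Prediction

We will see in Section 6 that the rank really can be superpolynomial. A polynomial algorithm therefore cannot rely on a single pivot. Every cell is estimated correctly by one of $n$ small pivots, one for each rectangle. The problem is to decide which estimate to trust without seeing the entry.

In this section $r\ge1$ is fixed, and $M$ is an integer matrix with an $(n,r)$-cover. The algorithm knows $n$ and $r$, but not the cover.

For a graph $G$, let $\theta(G)$ be the maximum of $\sum_i\langle d,z_i\rangle^2$. The maximum ranges over unit vectors $d$ and assignments of unit vectors $z_i$ to the vertices in which distinct nonadjacent vertices receive orthogonal vectors. This is the Lovász number of the complement of $G$ [12, Theorem 5]. It can be computed to within $1$ in deterministic polynomial time [13].

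We need three simple properties.

- $\theta(G)$ is at least the size of any clique. Give the clique the vector $d$, and give the other vertices new orthogonal vectors.
- $\theta$ is subadditive over partitions of the vertices, directly from the definition.
- $\theta(G)$ is at most one more than the maximum degree. The sum is bounded by the largest eigenvalue of the Gram matrix of the $z_i$, and hence by its largest absolute row sum.

The next lemma is a weak form of a result of Alon and Kahale [14]. We prove it by Wigderson's method of removing neighbourhoods [15].

**Lemma 2.** *Let $c,t$ be positive integers. If $G$ has at most $t^c$ vertices and no clique with more than $c$ vertices, then $\theta(G)\le c\,t^{c-1}$.*

*Proof.* For $c=1$ there are no edges, and $\theta(G)\le1$. Let $c>1$. As long as some remaining vertex has at least $t^{c-1}$ remaining neighbours, remove exactly that many of its neighbours. This happens at most $t$ times. Each removed set has no clique with more than $c-1$ vertices, so by induction it contributes at most $(c-1)t^{c-2}$. The rest of the graph has degree less than $t^{c-1}$, and contributes at most $t^{c-1}$. ∎

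Put
$$m=(16rn^2)^{2r},\qquad\gamma=\frac1{4m}.$$
Let $\pi$ be a pivot of size at most $r$. A list of cells $(u_1,v_1),\dots,(u_m,v_m)$, possibly with repetitions, defines a graph on $\{1,\dots,m\}$. Distinct $i$ and $j$ are adjacent when
$$M^\pi(u_i,v_j)=M^\pi(u_j,v_i)=0.$$
We *accept* the list if the computed approximation to $\theta$ is at least $m/(4n)$. The diagonal terms $M^\pi(u_i,v_i)$ play no part in this definition. Nevertheless the decision carries information about them.

**Lemma 3.** *If at least $m/(2n)$ members of the list lie in one rectangle on which $M^\pi$ vanishes, the list is accepted. If $M^\pi$ is nonzero at every member, the list is rejected.*

*Proof.* In the first case those members form a clique, so $\theta\ge m/(2n)$.

In the second case, assign each member to a covering rectangle that contains it. On such a rectangle $M^\pi$ has rank at most $2r$. A clique among the members assigned to it gives a diagonal matrix $(M^\pi(u_i,v_j))_{i,j}$ with nonzero diagonal, so the clique has at most $2r$ vertices. Lemma 2 and subadditivity give
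$$\theta\le n\cdot2r\,(16rn^2)^{2r-1}=\frac m{8n}.$$
Since $m/(8n)>1$, the error of approximation affects neither decision. ∎

An *experiment* for $\pi$ is a list of $m$ positions, all but one filled with cells. It defines a function $g$ on cells: $g(x)=1$ if the list is accepted when $x$ fills the gap, and $g(x)=0$ otherwise.

A *rule* consists of a pivot $\pi$, experiments $g_1,\dots,g_T$ for $\pi$, and an integer $\tau$. It *applies* to $x$ if $\sum_t g_t(x)>\tau$, and it then proposes the estimate of $\pi$ at $x$. A *predictor* is a list of rules. It returns the proposal of the first rule that applies, or $0$ if none does. Its size is the number of rules plus the number of occurrences of rows and columns in them.

Let $U$ and $V$ be the sets of rows and columns that occur in a predictor. Its value at $(u,v)$ can be computed in polynomial time from
$$M[u,V],\qquad M[U,v],\qquad M[U,V]. \tag{5}$$

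To construct rules we turn Lemma 3 into a weak test by a hybrid argument, as in Vadhan's reduction of learning to refutation [16]. We then strengthen the test by multiplicative weights [17].

**Lemma 4.** *Let $E$ be a finite set of cells and let $\emptyset\ne E'\subseteq E$. Given the submatrix on the rows and columns of $E$, we can find in expected polynomial time a rule that applies to at least a fraction $\gamma/2$ of $E'$ and is correct wherever it applies in $E$. It has $O(m^2\log(2|E|))$ experiments, and uses only rows and columns of $E$.*

*Proof.* Restrict $M$ to the given submatrix. Let $\mu$ be the uniform distribution on $E'$, and write $\mu(g)$ for the expectation of $g$. Some covering rectangle has probability at least $1/n$. Suppose for now that we know a largest pivot $\pi$ inside this rectangle.

Let $K\subseteq E$ be the set of cells where $M^\pi\ne0$. If $K$ is empty, take $T=0$ and $\tau=-1$. Otherwise we claim that, for any given distribution $\nu$ on $K$, we can find an experiment $g$ with
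$$\mu(g)-\nu(g)\ge\gamma. \tag{6}$$

Let $p_i$ be the probability of accepting a list of independent cells, of which the first $i$ are drawn from $\mu$ and the rest from $\nu$. Lemma 3 gives $p_0=0$. When $i=m$, the number of members in our rectangle is binomial with mean at least $m/n$. By Chebyshev's inequality it is below $m/(2n)$ with probability at most $4n/m\le1/2$. Thus $p_m\ge1/2$.

Choose the gap uniformly. Fill the earlier positions from $\mu$ and the later ones from $\nu$. The expectation of $\mu(g)-\nu(g)$ is $(p_m-p_0)/m\ge2\gamma$. This difference is at most $1$, so (6) holds with probability at least $\gamma$. We can check (6) exactly by evaluating $g$ on $E$, and we repeat until it holds. This proves the claim.

Let $\eta=\gamma/4$ and $T=\lceil16\gamma^{-2}\log(2|E|)\rceil$. Give each cell of $K$ weight $1$. In round $t=1,\dots,T$, find $g_t$ satisfying (6) for the distribution $\nu_t$ proportional to the weights. Then multiply the weight of each $x$ by $1+\eta g_t(x)$. The total weight is multiplied by
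$$1+\eta\nu_t(g_t)\le\exp\bigl(\eta(\mu(g_t)-\gamma)\bigr).$$
Writing $S=\sum_t g_t$, we obtain for every $x\in K$
$$S(x)\ln(1+\eta)\le\ln|E|+\eta(\mu(S)-\gamma T).$$
Since $\ln(1+\eta)\ge\eta-\eta^2$ and $S\le T$, this gives
$$S(x)\le\mu(S)-\gamma T+\eta T+\frac{\ln|E|}{\eta}\le\mu(S)-\frac{\gamma T}2.$$
Set $\tau=\max_{x\in K}S(x)$. The rule applies to no cell of $K$. Also $\mu(S)\le\tau+T\Pr_\mu[S>\tau]$, so it applies to at least a fraction $\gamma/2$ of $E'$.

Finally, there are at most $(|E|+1)^{2r}$ pivots of size at most $r$. Run the procedure for all of them in parallel, and take the first rule produced. The run for $\pi$ ends in expected polynomial time. Any run that ends produces a suitable rule, because (6) is checked in each round. ∎

**Theorem 2.** *Fix $r$. Let $E$ be a finite nonempty set of cells of an integer matrix with an $(n,r)$-cover. Given $n$ and the submatrix on the rows and columns of $E$, we can find in expected polynomial time a predictor that is correct on all of $E$. It has size $O(m^4\log^2(2|E|))$, and uses only rows and columns of $E$.*

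*Proof.* Start with $E'=E$. Repeatedly append the rule given by Lemma 4, and remove from $E'$ the cells to which it applies. After $O(m\log(2|E|))$ rules, $E'$ is empty. Each rule has size $O(m^3\log(2|E|))$. ∎

## 5 Generic algorithms

Let $F:\Sigma^*\to\mathbb Z$, and let $H(u,v)=F(uv)$ be its Hankel matrix. A value query gives an entry of $H$. We assume that $H$ has an $(n,r)$-cover and that $F(w)$ has at most $b(|w|+1)$ bits. Factors polynomial in $b$ are suppressed.

### 5.1 Exact learning

Algorithm 1 is a version of the algorithm of Beimel et al. [18] for weighted automata. We include it to make the sizes of the strings and numbers explicit.

A pivot $\pi=(U,V)$ of $H$ defines a weighted automaton $h_\pi$. It starts with the vector $x=H[\lambda,V]$. On reading $a$, it replaces $x$ by $xH[U,V]^{-1}H[U,aV]$. At the end it returns $xH[U,V]^{-1}H[U,\lambda]$. The empty pivot defines the zero function.

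```
1  U ← ∅ ; V ← ∅ ; π ← (U, V)
2  while there is a counterexample w to h_π do
3      find the first prefix u of w and v ∈ {λ} ∪ ΣV with H^π(u,v) ≠ 0
4      U ← U ∪ {u} ; V ← V ∪ {v} ; π ← (U, V)
5  return h_π
```
**Algorithm 1:** Exact learning from value and equivalence queries.

**Theorem 3.** *Algorithm 1 learns $F$ exactly in deterministic time $(nr)^{O(\log n)}$. It does not need to know $n$ or $r$.*

*Proof.* Suppose that all the residuals examined in line 3 were zero. By induction, the vector after reading a prefix $u$ of $w$ would be $H[u,V]$, and the output would be $F(w)$. So line 3 succeeds. By F3, line 4 produces a pivot that is larger by one.

There are therefore at most $R=\operatorname{rank}H$ iterations. The strings in $V$ have length at most $R$, and those in $U$ are prefixes of counterexamples. Thus all the queries and linear algebra take a number of bit operations polynomial in $R$ and the suppressed parameters. Theorem 1 bounds $R$. ∎

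The usual simulation of a teacher by a sample [19] gives a version for positive data, which is the setting of [4].

**Corollary 1.** *$F$ can be identified in the limit from pairs $(w,F(w))$ alone, with polynomial update time and a characteristic sample of size $(nr)^{O(\log n)}$.*

*Proof.* Run Algorithm 1, answering value queries from the sample and always taking the least counterexample in the sample in length-lexicographic order. If a required value is missing, return the sample as a table. Each iteration adds a new prefix of a sample string to $U$, so the time is polynomial in the size of the sample.

Now consider the run in which every counterexample is the least in $\Sigma^*$. Its counterexamples have length less than $2R$, since two inequivalent weighted automata of dimension at most $R$ differ on such a string. Any sample that contains the queries and counterexamples of this run reproduces the run. ∎

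### 5.2 Approximate learning

To know the row of $ua$ on a set of suffixes $V$, for each letter $a$, it is enough to know the row of $u$ on $\Sigma V$. Used naively, this multiplies the number of suffixes by $|\Sigma|$ at each position. Theorem 2 lets us reduce the number again after every step.

```
1  draw N examples ; let P_i be the set of their prefixes of length i
2  V_ℓ ← {λ}
3  for i = ℓ−1 down to 0 do
4      Π_i ← a predictor correct on P_i × ΣV_{i+1}, by Theorem 2
5      U_i ← the rows of Π_i ; V_i ← {λ} ∪ the columns of Π_i
6      store H[U_i, V_i ∪ ΣV_{i+1}]
7  return the predictors, the stored tables and H[λ, V_0]
```
**Algorithm 2:** PAC learning with value queries. If $P_i$ is empty, so is $\Pi_i$.

The hypothesis reads its input from left to right. After $i$ letters it holds a vector $x_i$ indexed by $V_i$, starting from $x_0=H[\lambda,V_0]$. If the next letter is $a$, it computes $x_{i+1}(v)$ by running $\Pi_i$ for the column $av$. In (5), it takes the first argument from $x_i$ and the other two from the stored table. On input $w$ it returns $x_{|w|}(\lambda)$, or $0$ if $|w|>\ell$.

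Every new coordinate is a linear combination of the old ones, with rational coefficients determined by the stored tables. Over a common denominator, the numbers grow by polynomially many bits for each letter. So the hypothesis can be evaluated in polynomial time on every input.

**Theorem 4.** *For fixed $r$ and a suitable polynomial $N$, Algorithm 2 PAC learns $F$ under every distribution, in expected time polynomial in $n$, $\ell$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* If $u$ is a prefix of an example, then $x_{|u|}=H[u,V_{|u|}]$. This follows by induction from $H(ua,v)=H(u,av)$ and the correctness of the predictors. So the hypothesis agrees with all the examples.

By Theorem 2, both $|V_i|$ and the size of $\Pi_i$ are at most
$$c\,m^4\log^2(2N|\Sigma||V_{i+1}|)$$
for a constant $c$. Put $Q=c'm^4\log^2(2mN|\Sigma|)$. For a sufficiently large constant $c'$ we have $c\,m^4\log^2(2N|\Sigma|Q)\le Q$. By induction, all these sizes are at most $Q$. The strings in $V_i$ have length at most $\ell-i$, so all queries have length at most $\ell$. The expected running time is therefore polynomial in $N$, $m$ and $\ell$.

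For a fixed target, the stored values are determined by the strings that index them. The hypothesis is thus specified by its strings and rules, using
$$B=\operatorname{poly}(m,\ell,|\Sigma|)\,(\log 2N)^{O(1)}$$
bits. We apply Occam's razor [20]. The probability that some hypothesis of this size has error greater than $\epsilon$ and agrees with all the examples is at most $2^{B+1}e^{-\epsilon N}$. A polynomial $N$ makes this at most $\delta$. Finally, $m$ is polynomial in $n$ because $r$ is fixed. ∎

## 6 Rational functions

A finite state transducer has sets of initial and final states, and transitions that read at most one letter and write a string. It computes the total function $f$ if every $w$ has an accepting path and all such paths write $f(w)$. The number of paths is unrestricted.

We identify $\Delta$ with $\{1,\dots,D-1\}$, and let $\operatorname{val}(y)$ be the integer written $y$ in base $D$. This map is injective, since no digit is zero, and
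$$\operatorname{val}(yz)=\operatorname{val}(y)D^{|z|}+\operatorname{val}(z). \tag{7}$$
Linear encodings of strings are standard; see [21] for a recent use of them to connect transductions with weighted automata. Put $F=\operatorname{val}\circ f$.

**Lemma 5.** *If a transducer with $n$ states computes the total function $f$, then the Hankel matrix of $F$ has an $(n,2)$-cover.*

*Proof.* For a state $q$, let $R_q$ be the set of inputs of paths from an initial state to $q$. Let $C_q$ be the set of inputs of paths from $q$ to a final state. Every string $uv$ has an accepting path, which can be cut after $u$. So the rectangles $R_q\times C_q$ cover the matrix.

Choose one such path for each $u\in R_q$ and each $v\in C_q$, with outputs $y_q(u)$ and $z_q(v)$. Their concatenation is accepting, so $f(uv)=y_q(u)z_q(v)$. By (7), the rectangle has rank at most two. ∎

**Theorem 5.** *Total functions computed by finite state transducers with $n$ states are exactly learnable from value and equivalence queries in deterministic time $n^{O(\log n)}$. They are PAC learnable with value queries in polynomial time under every distribution.*

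*Proof.* A shortest accepting path for $w$ has at most $n(|w|+1)$ transitions, which gives the required bound on the bits of $F(w)$. Apply Theorems 3 and 4 with $r=2$. A numerical output is decoded as a string if it lies in the range of $\operatorname{val}$, and is otherwise treated as undefined. The decoded hypothesis is wrong exactly where the numerical one is. The expected time in Theorem 4 becomes a worst-case bound by cutting off and restarting long runs $O(\log(2/\delta))$ times. ∎

### 6.1 Kernels

The primitives in [4] are pairs $(u,v)$, each denoting the set $\{(x,y):f(ux)=vy\}$. A derivation starts at $(\lambda,\lambda)$. It may extend the current pair while emitting the extension, or move to a pair with the same denotation. It may stop at a pair in the graph of $f$. A *kernel* is a finite set of primitives within which the whole graph of $f$ can be derived. The conjecture of [4] amounts to saying that every total rational function has one.

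**Proposition 1.** *Let $f(a^i)=b^i$ for even $i$, and $f(a^i)=b^{2i}$ for odd $i$. This total rational function has no kernel.*

*Proof.* A transducer computes $f$ by guessing the parity. For all large $x$, the denotation of $(a^i,b^j)$ contains exactly one pair $(a^x,b^y)$. We have $y=x+i-j$ when $x+i$ is even, and $y=2x+2i-j$ when it is odd. The denotation therefore determines $i-j$ and $2i-j$, and hence $i$ and $j$.

So distinct primitives have distinct denotations, and a derivation can only emit the primitive at which it stops. Finitely many primitives derive only finitely many pairs. ∎

### 6.2 Limits

Totality cannot be dropped from the polynomial bound. A learner for partial functions would predict nondeterministic automata with membership queries, and could then be used to invert RSA [9]. It is enough, however, that the *complement* of the domain have a small nondeterministic automaton. Adding that automaton to the transducer, with a special output symbol, gives a total function. The learner need not be given the automaton.

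The exponent in Theorem 1 is optimal up to a constant for fixed $r$, even for Hankel matrices. We adapt a matrix of Razborov [22].

**Proposition 2.** *For infinitely many $n$, there is a total function computed by a transducer with at most $n$ states for which the Hankel matrix of $F$ has rank $n^{\Omega(\log n)}$.*

*Proof.* Let $N=2^\kappa$. Call a binary string *well formed* if it is $xy$, where $x$ and $y$ are characteristic vectors of $\kappa$-subsets of $\{1,\dots,N\}$. Let $f$ return the string $1$ on well-formed inputs whose two sets are disjoint, and $\lambda$ on all other inputs.

For disjoint $x$ and $y$, a uniformly random set contains $x$ and avoids $y$ with probability $N^{-2}$. There are at most $N^{2\kappa}$ such pairs. By a union bound, some family of $O(\kappa^2N^2)$ sets separates all of them in this way.

The transducer guesses and verifies one of three things: that the input is not well formed; that a particular element belongs to both sets; or that the input is well formed and a particular member of the family separates the sets. It writes $1$ only in the last case. This takes $N^{O(1)}$ states.

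The Hankel matrix contains the adjacency matrix of the Kneser graph. Its eigenvalues are $(-1)^i\binom{N-\kappa-i}{\kappa-i}$ for $0\le i\le\kappa$ [12], and they are nonzero because $N\ge2\kappa$. Its rank is therefore $\binom N\kappa=N^{\Omega(\log N)}$. ∎

Thus no exact learner that returns a weighted automaton for $F$ can run in polynomial time. Algorithm 2 is polynomial on these same targets.

## 7 Regular functions

A nondeterministic streaming string transducer [23] has states and $k$ string registers, initially empty. Each transition reads a letter and replaces the registers by concatenations of output letters and old registers, using each old register at most once in total. At a final state, an expression of the same kind gives the output. The functions computed by these machines are the regular functions, which include reversal and reduplication.

**Theorem 6.** *Total functions computed by nondeterministic streaming string transducers with $n$ states and $k$ registers are exactly learnable in deterministic time $n^{O(k+\log n)}$. For fixed $k$, they are PAC learnable with value queries in polynomial time.*

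*Proof.* Define $R_q$ and $C_q$, and choose paths, as in Lemma 5. The path for $u$ determines register contents $y_1,\dots,y_k$. The path for $v$ determines an output expression in which each register occurs at most once.

Expand $F(uv)$ using (7). The result is a linear combination, with coefficients depending only on $v$, of the products
$$\prod_{i=1}^k\phi_i,\qquad \phi_i\in\{1,\ D^{|y_i|},\ \operatorname{val}(y_i)\}.$$
These products depend only on $u$, so we have an $(n,3^k)$-cover. The output length is linear because registers are not copied. Apply Theorems 3 and 4 as before. ∎

## 8 Trees

Clark also studied context-free transductions [24]. Our methods apply to these when the input is bracketed.

Consider input trees whose nodes have at most two children. A bottom-up transducer of *fan-out* $k$ nondeterministically assigns to each node a state and $k$ strings. A transition depends on the label of the node and the states of its children. It forms the new strings from output letters and the children's strings, using each of the latter at most once. A final state at the root gives the output by an expression of the same kind. Queries and examples are now trees, and $\ell$ bounds the number of nodes in an example.

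**Theorem 7.** *Total functions computed by such transducers with $n$ states are exactly learnable with $n^{O(k+\log n)}$ queries. For fixed $k$, they are PAC learnable with value queries in polynomial time.*

*Proof.* Let $H(t,c)=F(c[t])$, where $t$ is a tree and $c$ is a tree with one hole $\square$. Classify accepting runs by the state at the hole. The argument of Theorem 6 gives an $(n,3^k)$-cover, so $H$ has rank $n^{O(k+\log n)}$. A function on these trees with Hankel rank $R$ is exactly learnable with a number of queries polynomial in $R$, $|\Sigma|$ and the size of the largest counterexample [25]. This proves the first claim.

For the second, draw $N$ examples and let $P$ be the set of their subtrees. We construct sets of contexts $X_0,\dots,X_{\ell-1}$, starting with $X_0=\{\square\}$. At a node of depth $i$ with subtree $t$, the hypothesis will compute $H[t,X_i]$.

Given $X_i$, apply Theorem 2 to the cells
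$$\bigl(t_1,\ c[\sigma(\square,t_2)]\bigr),\qquad \sigma(t_1,t_2)\in P,\quad c\in X_i.$$
Let $U$ and $V$ be the rows and columns of the predictor, which is empty if there are no such cells. Let $Y$ consist of $V$ together with all contexts $c[\sigma(s,\square)]$ and $c[\sigma'(\square)]$, where $c\in X_i$, $s\in U$, $\sigma$ is binary and $\sigma'$ is unary. We have
$$H\bigl(s,c[\sigma(\square,t_2)]\bigr)=H\bigl(t_2,c[\sigma(s,\square)]\bigr).$$
So by (5), the values on $X_i$ of a tree in $P$ can be computed from the values of its children on $Y$ and from stored constants. The values of leaves are stored directly.

Now apply Theorem 2 to $P\times Y$, and let $X_{i+1}$ be the set of columns of this second predictor. For $t\in P$, it recovers $H[t,Y]$ from $H[t,X_{i+1}]$ and stored constants. By induction from the leaves, the hypothesis is correct on every example.

The first set of cells has at most $N\ell|X_i|$ members. The second has size polynomial in $N,\ell,|\Sigma|$ and $|X_i|$. As in Theorem 4, all predictors therefore have size $O(m^4\log^2(2mN\ell|\Sigma|))$. Each level adds at most $\ell+1$ nodes to a context, so queries have $O(\ell^2)$ nodes. The bounds on evaluation, running time and error now follow as in Theorem 4. ∎

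## 9 Discussion

Table 1 compares these results with the closest earlier ones. The main difference is in the measure of size.

| Source | Functions | Size of target | Model | Bound |
|---|---|---|---|---|
| [2, 3] | subsequential | deterministic transducer | examples; queries | polynomial |
| [5] | rational | canonical transducer with look-ahead | examples | polynomial |
| [6] | regular | canonical representation | queries with alignments | polynomial |
| Theorem 5 | total rational | any transducer | exact, with queries | $n^{O(\log n)}$ |
| Theorem 6 | total regular | any $k$-register transducer | exact, with queries | $n^{O(k+\log n)}$ |
| Theorems 5–7 | total, on strings or trees | any transducer, $k$ fixed | PAC, with queries | polynomial |

**Table 1.** Learning results for transductions.

The assumption that a transduction is a total function has usually served to supply negative evidence. We have seen that it also has a computational effect. Functionality makes overlapping analyses of an input agree, and totality ensures that every recombination of a prefix and a suffix has an analysis. This is enough for learning, although the learner never finds the states. There is a precedent in Bshouty's theorem [26] that a Boolean function is learnable in time polynomial in the sizes of its DNF and CNF together.

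The results have three limitations. The hypotheses are not transducers. The polynomial for Algorithm 2 has a very large degree, which grows with the number of registers. Finally, our bound for exact learning is quasi-polynomial. Proposition 2 rules out a polynomial bound for weighted automata as hypotheses, but whether another representation allows exact learning in polynomial time remains open.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75** (1987) 87–106
2. Oncina, J., García, P., Vidal, E.: Learning subsequential transducers for pattern recognition interpretation tasks. IEEE Trans. PAMI **15** (1993) 448–458
3. Vilar, J.M.: Query learning of subsequential transducers. In: ICGI (1996)
4. Clark, A.: Towards general algorithms for grammatical inference. In: ALT (2010)
5. Boiret, A., Lemay, A., Niehren, J.: Learning rational functions. In: DLT (2012)
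6. Bojańczyk, M.: Transducers with origin information. In: ICALP (2014)
7. Beros, A., de la Higuera, C.: A canonical semi-deterministic transducer. In: ICGI (2014) 33–48
8. Mendoza-Drosik, A.: Nondeterministic functional transducer inference algorithm. arXiv:2011.05710 (2020)
9. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. **50** (1995) 336–355
10. Aho, A.V., Ullman, J.D., Yannakakis, M.: On notions of information transfer in VLSI circuits. In: STOC (1983)
11. Nisan, N., Wigderson, A.: On rank vs. communication complexity. Combinatorica **15** (1995) 557–565
12. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Information Theory **25** (1979) 1–7
13. Grötschel, M., Lovász, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica **1** (1981) 169–197
14. Alon, N., Kahale, N.: Approximating the independence number via the ϑ-function. Mathematical Programming **80** (1998) 253–264
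15. Wigderson, A.: Improving the performance guarantee for approximate graph coloring. JACM **30** (1983) 729–735
16. Vadhan, S.: On learning vs. refutation. In: COLT (2017)
17. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. **55** (1997) 119–139
18. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. JACM **47** (2000) 506–530
19. Goldman, S.A., Mathias, H.D.: Teaching a smarter learner. J. Comput. Syst. Sci. **52** (1996) 255–267
20. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters **24** (1987) 377–380
21. Bojańczyk, M., Lopez, A., Stefański, R., Yaghoubi, O.: Regularity as seen by Alice and Bob. arXiv:2607.13782 (2026)
22. Razborov, A.A.: Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica **10** (1990) 81–93
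23. Alur, R., Deshmukh, J.V.: Nondeterministic streaming string transducers. In: ICALP (2011)
24. Clark, A.: Inference of inversion transduction grammars. In: ICML (2011)
25. Marušić, I., Worrell, J.: Complexity of equivalence and learning for multiplicity tree automata. JMLR **16** (2015) 2465–2500
26. Bshouty, N.H.: Exact learning Boolean functions via the monotone theory. Information and Computation **123** (1995) 146–153
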